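# A SHORT PROOF OF THE LAW OF THE ITERATED LOGARITHM FOR THE ROBBINS–MONRO METHOD WITH BOUNDED ERRORS

Claude

*Autonomous unpublished manuscript*

For each real $x$ let $H(\cdot,x)$ be a distribution function, depending measurably on $x$, with mean $M(x)$ and variance $v(x)$. The Robbins–Monro method [1] looks for a root $\theta$ of $M(x)=\alpha$ by starting from a constant $x_1$ and putting

$$x_{n+1}=x_n-a_n(y_n-\alpha).$$

Here $y_n$ has the conditional distribution $H(\cdot,x_n)$ given the $\sigma$-algebra $F_n$ generated by $x_1,y_1,\dots,y_{n-1},x_n$. BLUM [2] gave conditions under which $x_n\to\theta$ with probability 1. We are concerned with the speed of this convergence, measured by

$$\Lambda=\limsup_{n\to\infty}\sqrt{\frac{n}{\log\log n}}\;|x_n-\theta|,$$

under the following assumptions:

- (I) $a_n=1/n$;
- (II) the errors are bounded: for some $K>0$, every $H(\cdot,x)$ is concentrated on $[M(x)-K,\,M(x)+K]$;
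- (III) $M$ is bounded in a neighbourhood of $\theta$, and $\beta=M'(\theta)$ exists, finite or infinite.

MAJOR [3] proved that $\Lambda$ is almost surely less than a constant $L(\beta,K)$ if $\beta>\frac12$ and $x_n\to\theta$ almost surely. He also proved that $\Lambda$ almost surely exceeds a positive constant if $\beta<\infty$ and the errors have a common nondegenerate distribution. We derive both results, with the best constants, from one Taylor expansion. In both statements $\sigma$ is a positive constant.

**THEOREM 1.** *Assume (I)–(III). Let $\frac12<\beta\le\infty$, let $v(x)\le\sigma^2$ in a neighbourhood of $\theta$, and let $x_n\to\theta$ with probability 1. Then, with probability 1,*

$$\Lambda\le\sigma\sqrt{\frac{2}{2\beta-1}},$$

*where the right side means $0$ if $\beta=\infty$.*

By (II) one may always take $\sigma=K$. So Theorem 1 of [3] holds with any $L>K\sqrt{2/(2\beta-1)}$.

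**THEOREM 2.** *Assume (I)–(III). Let $\beta<\infty$, and let $v(x)\ge\sigma^2$ in a neighbourhood of $\theta$. Then, with probability 1,*

$$\Lambda\ge\sigma\sqrt{\frac{2}{2\beta-1}}\quad\text{if }\beta>\tfrac12,\qquad\qquad \Lambda=\infty\quad\text{if }\beta\le\tfrac12 .$$

This contains Theorem 2 of [3]. (Positive variance is tacitly assumed there. It is needed: if $M(x)=x$, $\alpha=0$ and the errors vanish, then $x_n=0$ for $n\ge2$.)

What we offer is the proof. Sharp forms of the law are known, see GAPOSHKIN and KRASULINA [4], and the earlier arguments known to us take one of three routes.

MAJOR estimates weighted sums of the errors by a maximal inequality and the Borel–Cantelli lemma along a geometric sequence. He carries the estimate over to $x_n$ by an induction with a case distinction, and his lower bound uses a large deviation theorem. KERSTING [5] and RUPPERT [6] approximate $x_n$ by weighted sums, for which a law of the iterated logarithm must then be supplied. The third route estimates the iterates directly on blocks of time and joins the estimates, as in PHAM, RINALDO and SARKAR [7] and in CHEN, FENG and WANG [8].

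The paper [8], which refines [9], is the closest to ours. For strongly convex gradient descent and contractive schemes it uses, as we do, the exponential $V_n$ of a rescaled quadratic error, and shows that $E(V_{n+1}\mid F_n)\le e^{C/n}V_n$. Iterating this inequality loses a power of $n$. The authors therefore bound $EV_n$ separately, apply a maximal inequality on each dyadic block, and sum over the blocks.

Our observation is that near the root the expected increment of $V_n$ is at most a constant times $1/n$ when the coefficient in the exponent is below a critical value, and at least a positive constant times $1/n$ when it is above. Comparing $V_n$ with $\sum_{k\le n}1/k\sim\log n$ then gives both theorems. We need no blocks, tail estimates or Borel–Cantelli lemma. The only limit theorem we quote is that *a nonnegative supermartingale converges to a finite limit with probability 1* ([10], Chapter VII). In particular the classical law for bounded independent identically distributed variables is not used. It is the special case $M(x)=x$, $\alpha=0$, in which $-nx_{n+1}$ is the sum of the first $n$ errors.

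The devices that turn such increment bounds into growth bounds are known. Adding the tail of a convergent series to obtain a supermartingale is the method of ROBBINS and SIEGMUND [11], and LAMBERTON and PAGÈS [12] use it with decreasing weights for Euler schemes. General upper and lower growth bounds of this kind were given by MENSHIKOV, VACHKOVSKAIA and WADE [13]. The view of the iterated logarithm as the growth rate of a recurrent process in logarithmic time appears in MOTOO [14].

Translating $x_n$ and $y_n$, we take $\alpha=\theta=0$ in the proofs. For a fixed $\lambda>0$ put

$$V_n=\exp\{\lambda(n-1)x_n^2\},\qquad r_n=x_n^2+\frac1n,$$

$$G(x)=(1+2\lambda v(x))\,x^2-2xM(x)\,(1-\lambda xM(x)).$$

By (III), $xM(x)\to0$ and $M(x)/x\to\beta$ as $x\to0$. Hence, whether $\beta$ is finite or not,

$$\frac{G(x)}{x^2}-2\lambda v(x)\longrightarrow 1-2\beta\qquad(x\to0).\tag{1}$$

**LEMMA.** *Let $M$ be bounded on $[-\delta_0,\delta_0]$. On the event $|x_n|\le\delta_0$ we have $V_{n+1}\le AV_n$ and*

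$$E(V_{n+1}\mid F_n)-V_n=V_n\left[\lambda G(x_n)+\lambda\,\frac{v(x_n)+M(x_n)^2}{n}+O(r_n^{3/2})\right].\tag{2}$$

*The constant $A$ and the constant in the $O$-term are nonrandom and independent of $n$.*

PROOF. Since $x_{n+1}=x_n-y_n/n$, we have $V_{n+1}=V_ne^{\lambda D}$, where

$$D=nx_{n+1}^2-(n-1)x_n^2=-2x_ny_n+x_n^2+\frac{y_n^2}{n}.$$

On the event considered, $x_n$, $y_n$ and $r_n$ are bounded by constants. So is $D$, which gives the first assertion. The first term of $D$ is $O(r_n^{1/2})$ and the other two are $O(r_n)$. Taylor's formula therefore gives

$$e^{\lambda D}=1+\lambda D+2\lambda^2x_n^2y_n^2+O(r_n^{3/2}).$$

Taking conditional expectations, with $E(y_n\mid F_n)=M(x_n)$ and $E(y_n^2\mid F_n)=v(x_n)+M(x_n)^2$, we obtain (2). ∎

PROOF of Theorem 1. Take $\lambda>0$ with $1+2\lambda\sigma^2<2\beta$. By (1) there is a $c>0$ such that $\lambda G(x)\le-2cx^2$ near $0$. The remainder in (2) is at most $cr_n$ when $r_n$ is small. Hence there are constants $C,\delta>0$ and $n_0\ge3$ such that, for $n\ge n_0$ and $|x_n|\le\delta$,

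$$E(V_{n+1}\mid F_n)-V_n\le\frac{V_n\,(C-cnx_n^2)}{n}\le\frac Bn,\qquad B=Ce^{\lambda C/c}.\tag{3}$$

The second inequality holds because the middle term is positive only if $nx_n^2<C/c$, and then $V_n\le e^{\lambda C/c}$.

Fix $p>1$ and $N\ge n_0$. For $n\ge N$ let $I_n$ be the indicator of the event that $|x_k|\le\delta$ for all $N\le k\le n$, and put

$$W_n=\frac{I_nV_n}{(\log n)^p}+\sum_{k=n}^\infty\frac{B}{k(\log k)^p}.$$

Each $W_n$ is nonnegative, bounded and $F_n$-measurable. From $I_{n+1}\le I_n$ and (3) we get

$$E(W_{n+1}\mid F_n)\le\frac{I_n\,(V_n+B/n)}{(\log n)^p}+\sum_{k=n+1}^\infty\frac{B}{k(\log k)^p}\le W_n .$$

Thus, with probability 1, $W_n$ has a finite limit for every choice of $N$. Since $x_n\to0$, on almost every path there is an $N$ for which all the $I_n$ equal 1. Consequently

$$\sup_{n\ge3}\frac{V_n}{(\log n)^p}<\infty\qquad\text{with probability 1.}$$

Taking logarithms and dividing by $\log\log n$ gives $\lambda\Lambda^2\le p$. It remains to let $p\downarrow1$ and $\lambda\uparrow(2\beta-1)/(2\sigma^2)$ along sequences. ∎

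Replacing $y_n$ and $\alpha$ by $ay_n$ and $a\alpha$ multiplies $\beta$ and $\sigma$ by $a$. This extends the theorem to other step sizes.

**COROLLARY.** *In Theorem 1 replace (I) by $a_n=a/n$ with $a>0$, and the condition $\beta>\frac12$ by $2a\beta>1$. Then $\Lambda\le a\sigma\sqrt{2/(2a\beta-1)}$ with probability 1.*

*Remark.* The corollary in [3] is printed with the condition $2\beta>a$, which should read $2a\beta>1$. Indeed, the same substitution in Theorem 2 shows that $\Lambda=\infty$ almost surely if $2a\beta\le1$ and $v$ is bounded away from zero near $\theta$.

For the lower bound we use the same lemma with $\lambda$ above the critical value.

PROOF of Theorem 2. Take $\lambda>0$ with $1+2\lambda\sigma^2>2\beta$. By (1) and the assumption on $v$, there is a $c>0$ such that $\lambda G(x)\ge2cx^2$ and $\lambda v(x)\ge2c$ near $0$. So the bracket in (2) is at least $cr_n$ when $r_n$ is small. Since $V_n\ge1$, there are $\delta>0$ and $n_0\ge3$ such that, for $n\ge n_0$ and $|x_n|\le\delta$,

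$$E(V_{n+1}\mid F_n)-V_n\ge\frac cn\qquad\text{and}\qquad V_{n+1}\le AV_n.\tag{4}$$

Fix $0<q<1$. Let $N\ge n_0$ be so large that, for $k\ge N$, the inequality $V_k\le(\log k)^q$ implies $|x_k|\le\delta$. For $n\ge N$ let $J_n$ be the indicator of the event that $V_k\le(\log k)^q$ for all $N\le k\le n$. Then

$$\sum_{k=N}^nJ_k\,(V_{k+1}-V_k)\le A(\log n)^q.\tag{5}$$

Indeed, the sum is zero if $J_N=0$. Otherwise it equals $V_{t+1}-V_N$, where $t$ is the last index not exceeding $n$ with $J_t=1$, and $V_{t+1}\le AV_t\le A(\log n)^q$.

Each term in (5) is bounded, and $J_k$ is $F_k$-measurable. Taking expectations and using (4), we find

$$c\,P(J_k=1\text{ for all }k\ge N)\sum_{k=N}^n\frac1k\le A(\log n)^q .$$

Since $q<1$, letting $n\to\infty$ shows that the probability on the left is zero. This holds for every large $N$. So with probability 1 we have $V_n>(\log n)^q$ infinitely often, and therefore $\lambda\Lambda^2\ge q$. Letting $q\uparrow1$ and $\lambda\downarrow\max\{0,\,(2\beta-1)/(2\sigma^2)\}$ along sequences proves both assertions. ∎
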